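# UNMAXIMIZED INCLUSION NECESSARY CONDITIONS FOR OPTIMAL CONTROL PROBLEMS WITH NONCLOSED CONTROL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsmooth maximum principle does not require the control set to be closed, whereas the known Unmaximized Inclusion (UI) conditions do. We remove this requirement for problems with endpoint and pure state constraints, the normal cone being taken to the closure of the control set. The control multifunction need only have a measurable graph. The data are assumed Lipschitz in the state, uniformly in the control, and jointly Lipschitz near the optimal process. Without the last assumption we obtain the Euler–Lagrange inclusion for the closure of the velocity set. Both results follow from a theorem on meeting the constraints exactly with finitely many members of a dense sequence of controls. As an application, for Lipschitz data and a fixed compact control set, an admissible process with no abnormal UI multiplier is a limit of admissible processes whose controls take finitely many values in any prescribed dense subset.

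**Mathematics Subject Classification.** 49K15, 49J52.

**Keywords and phrases.** Optimal control, state constraints, nonsmooth analysis, Euler–Lagrange inclusion, infimum gap.

## INTRODUCTION

This paper asks whether necessary conditions of unmaximized inclusion type need the control set to be closed. We consider the problem

$$
(P)\quad\left\{\begin{array}{ll}
\text{Minimize } g(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}\\
\quad \dot x(t)=f(t,x(t),u(t)) & \text{a.e. } t\in[0,1]\\
\quad h(t,x(t))\le 0 & \text{for all } t\in[0,1]\\
\quad u(t)\in U(t) & \text{a.e. } t\in[0,1]\\
\quad (x(0),x(1))\in C,
\end{array}\right.
$$

with state in $\mathbb R^n$, control in $\mathbb R^m$, a scalar function $h$, and Hamiltonian
$$H(t,x,u,p,\lambda)=p\cdot f(t,x,u)-\lambda L(t,x,u).$$

In the nonsmooth maximum principle [3, 18], the adjoint inclusion at a minimizer $(\bar x,\bar u)$ reads
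$$-\dot p(t)\in \operatorname{co}\partial_xH(t,\bar x(t),\bar u(t),q(t),\lambda),\tag{0.1}$$
where $q$ is $p$ plus the contribution of the state constraint. All that is asked of $U$ is a measurable graph. The UI conditions replace (0.1) by
$$(-\dot p(t),\xi(t))\in \operatorname{co}\partial_{x,u}H(t,\bar x(t),\bar u(t),q(t),\lambda),\qquad \xi(t)\in\operatorname{co}N_{U(t)}(\bar u(t)).\tag{0.2}$$
They were introduced by de Pinho and Vinter [10] and, unlike (0.1), are sufficient in normal form for linear-convex problems. De Pinho, Ferreira and Fontes extended them to state constraints, first for convex velocity sets [8] and then without convexity [9]. The maximum condition was added by Clarke and de Pinho [5, 6] and, under state constraints, by Biswas and de Pinho [1].

Every version known to us assumes that $U(t)$ is closed, at least near $\bar u(t)$. The contrast is visible within [9], where the UI theorem requires closedness (hypothesis H2 there) and the maximum principle deduced from it does not (hypothesis HQ5). Likewise, the Euler–Lagrange inclusion for differential inclusions [4, 12, 14, 19] is proved for closed velocity sets. The set $f(t,x,U(t))$ can fail to be closed even when $U(t)$ is closed, for instance if $U(t)$ is unbounded or $f$ is discontinuous in $u$.

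The hypothesis is built into the proofs. Condition (0.1) comes from Ekeland's theorem in the metric $\operatorname{meas}\{u\ne u'\}$, which is complete for every control set. Condition (0.2) comes from the $L^1$ metric, whose completeness requires closedness. One cannot simply pass to $\operatorname{cl}U(t)$, because this may destroy optimality (Example 3.3). Nor can one apply the known results to finite subsets of $U(t)$, because the information on $\xi$ is then lost.

We show that closedness can nevertheless be dropped, with $N_{\operatorname{cl}U(t)}$ in (0.2). Our main theorem says more. For dynamics Lipschitz in the state, uniformly in the control, take an admissible trajectory of the closed velocity set which violates the Euler–Lagrange conditions. Then its cost can be lowered, with all constraints met exactly, by switching measurably among *finitely many* members of any dense sequence of controls. This has content for closed control sets as well.

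The closest results of this kind are the theorems stating that normality excludes an infimum gap. They go back to Warga [20]; see Palladino and Vinter [16], Palladino and Rampazzo [15] and, for nonclosed control sets with state constraints, Fusco and Motta [11]. For control systems they are expressed through adjoint conditions of type (0.1). Example 3.2 shows that our criterion can apply when (0.1) has an abnormal multiplier.

The proof reserves a small share of the velocity for a point in the relative interior of the convexified velocity set. Constraint violations are corrected using the closed system. The unavailable part of each correction is absorbed by the reserve, which is then gradually released by chattering. Absorption can fail when a correction raises the affine dimension of the velocity set. We therefore work near a trajectory that almost maximizes the integral of this dimension, and we construct corrections that do not concentrate on small sets of times. Successive chattering from interior velocities is familiar from the existence theory of differential inclusions [7], and the use of a maximal dimension recalls Krener's accessibility argument [13]. The minimax form of our penalty is taken from [9, 18].

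## 1. PRELIMINARIES

We write $B$ for the closed unit ball, $d_S$ for the distance to a set $S$, $|T|$ for the measure of $T\subset[0,1]$, and $a^+=\max\{a,0\}$. We set $\|x\|_{W^{1,1}}=|x(0)|+\|\dot x\|_{L^1}$, which dominates $\|x\|_{L^\infty}$. The symbols $N_S$ and $\partial$ denote the limiting normal cone and the limiting subdifferential; see [17, 18] for their calculus. Also,
$$\partial_x^>h(t,x)=\operatorname{co}\{\lim\nabla_xh(t_i,x_i):\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

A *control* is a measurable selection of $U$. A *process* $(x,u)$ consists of a control and a corresponding solution $x\in W^{1,1}$ along which $L$ is integrable. It is *admissible* if it satisfies the constraints of (P). An admissible process $(\bar x,\bar u)$ is a *$W^{1,1}$ local minimizer* if it is optimal among admissible processes with $\|x-\bar x\|_{W^{1,1}}$ small. It is a *weak local minimizer* if it is optimal among those with $\|x-\bar x\|_{L^\infty}+\|u-\bar u\|_{L^\infty}$ small.

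Our hypotheses refer to an arc $\bar x$ and a number $\delta>0$.

**H1** For each $x$, $(L,f)(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B$ measurable. There is $K\in L^1$ such that, for a.e. $t$ and all $u\in U(t)$, $(L,f)(t,\cdot,u)$ is Lipschitz of rank $K(t)$ on $\bar x(t)+\delta B$.

**H2** The multifunction $U$ has nonempty values and an $\mathcal L\times\mathcal B$ measurable graph.

**H3** The set $C$ is closed, and $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**H4** On the tube $\{(t,x):|x-\bar x(t)|\le\delta\}$, the function $h$ is continuous, and Lipschitz in $x$ of rank $K_h$.

Let $\Gamma$ be a multifunction. An arc $\bar x$ is an *admissible $\Gamma$-trajectory* if $\dot{\bar x}(t)\in\Gamma(t,\bar x(t))$ a.e. and the state and endpoint constraints hold. A *multiplier* for it consists of $\lambda\ge0$, $p\in W^{1,1}$, a nonnegative Radon measure $\mu$ and a $\mu$-integrable function $\gamma$ such that

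$$\lambda+\|p\|_{L^\infty}+\mu([0,1])>0,\tag{1.1}$$
$$\dot p(t)\in\operatorname{co}\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}\Gamma(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.},\tag{1.2}$$
$$q(t)\cdot v\le q(t)\cdot\dot{\bar x}(t)\quad\text{for all } v\in\Gamma(t,\bar x(t)),\ \text{a.e.},\tag{1.3}$$
$$(p(0),-q(1))\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)),\tag{1.4}$$
$$\gamma(t)\in\partial^>_xh(t,\bar x(t))\ \ \mu\text{-a.e.},\qquad\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}.\tag{1.5}$$

Here $q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu$.

We use the following case of a theorem of Vinter and Zheng ([19]; [18], Th. 10.3.1).

**Proposition 1.1.** *Let $\Gamma$ be $\mathcal L\times\mathcal B$ measurable with nonempty closed values, and suppose that $\Gamma(t,x')\subset\Gamma(t,x)+k(t)|x-x'|B$ for all $x,x'$, with $k\in L^1$. Assume H3 and H4. If $\bar x$ minimizes $g(x(0),x(1))$ over the admissible $\Gamma$-trajectories, then $\bar x$ has a multiplier.*

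For such a $\Gamma$, every normal $(\eta,q)$ to $\operatorname{Gr}\Gamma(t,\cdot)$ satisfies $|\eta|\le k(t)|q|$.

**Lemma 1.2.** *Let $S,S'$ be closed sets and let $\Psi$ be Lipschitz near $s\in S$. Suppose that $\Psi$ maps a neighbourhood of $s$ in $S$ homeomorphically onto a neighbourhood of $\Psi(s)$ in $S'$. If $\zeta\in N_{S'}(\Psi(s))$, then $0\in\partial(-\zeta\cdot\Psi)(s)+N_S(s)$.*

*Proof.* Take proximal normals $\zeta_i\to\zeta$ to $S'$ at points $\Psi(s_i)$, with $s_i\to s$ in $S$. For a suitable $M_i$, the point $s_i$ is a local minimizer over $S$ of $-\zeta_i\cdot\Psi+M_i|\cdot-s_i|^2$. The sum rule gives
$$0\in\partial(-\zeta\cdot\Psi)(s_i)+N_S(s_i)+O(|\zeta_i-\zeta|)B.$$
The subgradients are bounded, so we may pass to the limit. □

**Lemma 1.3** (chattering). *Let $\phi_0,\dots,\phi_\nu$ be measurable vector functions and let $\alpha_0,\dots,\alpha_\nu\ge0$ be measurable with sum $1$. Suppose that $\psi=\sum_l\alpha_l|\phi_l|$ is integrable. For every $\eta>0$ there is a measurable index $j(t)\le\nu$ such that*
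$$\int_0^1|\phi_{j(s)}(s)|\,ds=\int_0^1\psi\,ds,\qquad\max_t\Big|\int_0^t\Big(\phi_{j(s)}(s)-\sum_l\alpha_l\phi_l\Big)ds\Big|\le\eta .$$

*Proof.* Divide $[0,1]$ into finitely many intervals, on each of which $\int\psi\le\eta/2$. Divide each interval into countably many measurable sets on which all the $\phi_l$ are bounded. On each such set, Lyapunov's convexity theorem provides $j(\cdot)$ such that $(\phi_j,|\phi_j|)$ and $(\sum\alpha_l\phi_l,\psi)$ have the same integral. The integrals then agree on each interval, and both assertions follow. □

For the control system in (P), define on the tube
$$F(t,x)=\operatorname{cl}f(t,x,U(t)).$$
A sequence of controls $u_0,u_1,\dots$ is called *dense* if $f(\cdot,\bar x(\cdot),u_0(\cdot))$ is integrable and, for a.e. $t$ and all $x\in\bar x(t)+\delta B$, the points $f(t,x,u_j(t))$ are dense in $F(t,x)$.

**Lemma 1.4.** *If H1 and H2 hold and $\dot{\bar x}(t)\in F(t,\bar x(t))$ a.e., then a dense sequence exists.*

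*Proof.* For $x'\in\mathbb Q^n$ and an open ball $O$ with rational centre and radius, the set
$$\{(t,u)\in\operatorname{Gr}U:\ |x'-\bar x(t)|\le\delta,\ f(t,x',u)\in O\}$$
is $\mathcal L\times\mathcal B$ measurable. By the projection theorem and Aumann's selection theorem, there is a control which selects from this set whenever its $t$-section is nonempty. Enumerate these controls as $u_1,u_2,\dots$. They have the required density at rational points $x$, and hence at all points by H1. Let $u_0(t)$ be the first $u_j(t)$ with $|f(t,\bar x(t),u_j(t))-\dot{\bar x}(t)|\le1$. □

## 2. MAIN RESULTS

**Theorem 2.1.** *Let $L\equiv0$, let $\bar x$ be an admissible $F$-trajectory, and assume H1–H4. Let $\{u_j\}$ be a dense sequence of controls. If $\bar x$ has no multiplier, then for every $\rho>0$ there are an integer $\nu$ and an admissible process $(x,u)$ such that*
$$u(t)\in\{u_0(t),\dots,u_\nu(t)\}\ \text{a.e.},\qquad\|x-\bar x\|_{W^{1,1}}\le\rho,\qquad g(x(0),x(1))<g(\bar x(0),\bar x(1)).$$

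The proof is given in Section 4. Together with Lemma 1.4, the theorem yields the Euler–Lagrange inclusion with no closedness of $U(t)$ or $f(t,x,U(t))$, and no continuity in $u$.

**Corollary 2.2.** *Let $L\equiv0$, let $(\bar x,\bar u)$ be a $W^{1,1}$ local minimizer for (P), and assume H1–H4. Then (1.1)–(1.5) can be satisfied with $\Gamma=F$.*

We can now answer the question of the introduction.

**Theorem 2.3.** *Let $(\bar x,\bar u)$ be a $W^{1,1}$ local minimizer for (P). Assume H1–H4, and assume that $(L,f)(t,\cdot,\cdot)$ is Lipschitz near $(\bar x(t),\bar u(t))$ for a.e. $t$. Then there exist $\lambda,p,\mu,\gamma$ satisfying (1.1), (1.4), (1.5) and, for a.e. $t$,*
$$\dot p(t)\in\operatorname{co}\big\{\eta:(\eta,0)\in\partial_{x,u}(-H)(t,\bar x(t),\bar u(t),q(t),\lambda)+\{0\}\times N_{\operatorname{cl}U(t)}(\bar u(t))\big\},\tag{2.1}$$
$$H(t,\bar x(t),u,q(t),\lambda)\le H(t,\bar x(t),\bar u(t),q(t),\lambda)\quad\text{for all }u\in U(t).\tag{2.2}$$

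*Proof.* Adjoin the states
$$\dot x^0=L(t,x,u),\qquad\dot y=u-\bar u(t),\qquad x^0(0)=0,\quad y(0)=0,\tag{2.3}$$
with free right endpoints, and take the cost $g+x^0(1)$. Corollary 2.2 applies to the enlarged problem. The costates of $x^0$ and $y$ are constant, and by transversality they equal $-\lambda$ and $0$. This gives (1.1), (1.4), (1.5) and (2.2).

Near the reference point, the graph in $x$ of the enlarged closed velocity set is the homeomorphic image of a neighbourhood of $(\bar x(t),\bar u(t))$ in $\mathbb R^n\times\operatorname{cl}U(t)$ under
$$\Psi(x,u)=(x,f(t,x,u),L(t,x,u),u-\bar u(t)).$$
Lemma 1.2, with $\zeta=(\eta,q(t),-\lambda,0)$, turns (1.2) into (2.1). □

**Remark 2.4.** Suppose that $(\bar x,\bar u)$ is only a weak local minimizer. Assume H2–H4 and, as in [9], that $(L,f)$ is measurable in $t$ and Lipschitz of integrable rank $K(t)$ on $(\bar x(t)+\delta B)\times(\bar u(t)+\delta B)$. Compose the data with the projections onto these balls, and intersect $U(t)$ with a small ball about $\bar u(t)$. Then Theorem 2.3 applies.

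The normals occurring in (2.1) have length at most $K(t)(|q(t)|+\lambda)$, and $\operatorname{co}\partial(-H)=-\operatorname{co}\partial H$. A measurable selection therefore gives an integrable $\xi$ satisfying (0.2), with $\operatorname{cl}U(t)$ in place of $U(t)$. Thus Theorem 2.1 of [9] holds without its closedness hypothesis. (The additional $p$-component of the inclusion in [9] restates the dynamics.)

**Remark 2.5.** In (2.3), let $\dot y$ be $0$ for $u=\bar u(t)$ and $1$ otherwise. The same argument then gives (0.1) and (2.2) under H1–H4 alone. So Corollary 2.2 contains both the nonsmooth maximum principle and the UI conditions.

## 3. APPLICATIONS

Theorem 2.1 does not require $\bar x$ to be optimal, or to be generated by the controls $u_j$. It therefore gives a criterion for meeting the constraints exactly with a finite set of control values.

**Theorem 3.1.** *Let $U(t)\equiv U$ be compact and let $U_0$ be any dense subset of $U$. Let $(\bar x,\bar u)$ be admissible for (P). Assume H1–H4, with $(L,f)(t,\cdot,\cdot)$ Lipschitz of rank $K(t)$ on $(\bar x(t)+\delta B)\times(U+\delta B)$. Suppose that the conclusions of Theorem 2.3 cannot be satisfied with $\lambda=0$.*

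*Then there are admissible processes $(x^i,u^i)$, each $u^i$ taking finitely many values, all in $U_0$, such that $x^i\to\bar x$ in $W^{1,1}$, $u^i\to\bar u$ in $L^1$, and the costs converge to that of $(\bar x,\bar u)$. In particular, if $(\bar x,\bar u)$ solves (P), restriction to such controls creates no infimum gap.*

*Proof.* Adjoin the states (2.3) and a scalar state $z$ with $\dot z=0$, free endpoints and reference value $0$. Take $z(0)$ as the cost. The constant controls with values in a countable dense subset of $U_0$ form a dense sequence for the enlarged system.

In any multiplier, the costate of $z$ is constant, equals $\lambda$ at $t=0$, and vanishes at $t=1$. Hence $\lambda=0$. The costates of $x^0$ and $y$ also vanish. As in the proof of Theorem 2.3, such a multiplier would satisfy the conclusions of that theorem with $\lambda=0$. So there is none, and Theorem 2.1 applies with $\rho=1/i$. The convergence of the adjoined states gives that of the controls and the costs. □

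In the following examples there is no state constraint.

**Example 3.2.** Let $U=[-1,1]$ and
$$\dot x_1=u,\qquad\dot x_2=x_1+|u-x_1|,\qquad x(0)=0,\quad x_2(1)=0.$$
At the zero process, (0.1), (1.4) and (2.2) hold with $\lambda=0$ and $p\equiv(0,-1)$. Criteria based on the normality of (0.1) are therefore inconclusive.

On the other hand, (2.1) and (1.4) with $\lambda=0$ require
$$\dot p_2=0,\qquad-\dot p_1=p_2(1-s),\qquad p_1+p_2s=0,\qquad p_1(1)=0,$$
with $|s(t)|\le1$. Then $p_1(t)=p_2(e^{1-t}-1)$ and $|p_1|\le|p_2|$. Since $e-1>1$, this forces $p\equiv0$. Theorem 3.1 applies, for example with $U_0=U\setminus\mathbb Q$.

**Example 3.3.** Minimize $x_1(0)$ subject to
$$\dot x_1=u,\qquad\dot x_2=|u-x_1|,\qquad x_2(0)=x_2(1)=0,\qquad u\in\mathbb Q\cap[-1,1].$$
Admissibility forces $u=x_1=ae^t$, and hence $a=0$. The zero process is a minimizer, but it ceases to be even a weak local minimizer when the control set is replaced by its closure. The processes with $a\neq0$ show that the assumption on abnormal multipliers in Theorem 3.1 cannot be omitted.

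Now delete $x_2$ and impose the mixed constraint $u-x_1=0$ instead, with multiplier $r$. The UI conditions for the Hamiltonian $pu+r(u-x_1)$ read
$$\dot p=r,\qquad p+r=0,\qquad p(0)=\lambda,\qquad p(1)=0.$$
They have only the trivial solution. So closedness cannot be dropped for mixed equality constraints, even smooth ones of full rank.

**Example 3.4.** The closure in (2.1) is needed. Let $f=0$, $g=0$, $L=u_2+|u_1|$ and $U=\{0\}\cup\{u\in\mathbb R^2:u_2>-|u_1|\}$, with free endpoints. The control $\bar u=0$ is optimal, and (0.2) forces $\xi_2=-\lambda\ne0$. Yet all proximal normals to $U$ at points of $U$ vanish, and so do their limits.

## 4. PROOF OF THEOREM 2.1

Throughout this section, $\bar x$ has no multiplier.

**Step 1. A system with a reserve.** Compose $f$ and $h$ with the projection of $x$ onto $\bar x(t)+\delta B$. Replace $g$ by a globally Lipschitz function that agrees with it near $(\bar x(0),\bar x(1))$. This affects neither the multipliers nor, for small $\rho$, the conclusion. Fix such a $\rho\le1$. Put
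$$f_j(t,x)=f(t,x,u_j(t)),\qquad F_\nu(t,x)=\{f_0(t,x),\dots,f_\nu(t,x)\}.$$
The multifunctions $F$ and $F_\nu$ are measurable, closed valued, and Lipschitz in $x$ of rank $K(t)$. Enlarge $K$ so that $K(t)\ge1+|\dot{\bar x}(t)|+|f_0(t,\bar x(t))|$, and set
$$\kappa=\|K\|_{L^1}\ge1,\qquad E=\exp\kappa.$$

For $j\ge1$ define
$$D_j=f_j-f_0,\qquad\omega_j(t)=\frac{2^{-j-1}}{1+|D_j(t,\bar x(t))|},$$
and let
$$c=f_0+\sum_{j\ge1}\omega_jD_j,\qquad V(t,x)=\operatorname{span}\{D_j(t,x):j\ge1\}.$$
Since $\sum\omega_j\le1/2$, the function $c(t,\cdot)$ is a convex combination of the $f_j(t,\cdot)$, and so is Lipschitz of rank $K(t)$. Differences of points of $F(t,x)$ lie in $V(t,x)$. For $|x-\bar x(t)|\le1$ we have
$$|f_0|\le2K,\qquad\omega_j|D_j|\le2^{1-j}K,\qquad|c|\le4K.\tag{4.1}$$

For $0<\theta\le1/2$, a *$\theta$-process* is a pair $(x,v)\in W^{1,1}\times L^1$ with
$$\dot x(t)=(1-\theta)v(t)+\theta c(t,x(t)),\qquad v(t)\in F(t,x(t))\quad\text{a.e.}$$
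It is *$\nu$-simple* if $v(t)\in F_\nu(t,x(t))$ a.e. Write
$$\|(x,v)\|=|x(0)|+\|v\|_{L^1},\qquad\Pi(\theta,x,v)=\|(x,v)-(\bar x,\dot{\bar x})\|+24\kappa\theta .$$
For $\theta$-processes $(x,v)$ and $(y,w)$, Gronwall's inequality gives
$$\|x-y\|_{W^{1,1}}\le E\|(x,v)-(y,w)\|,\qquad\|x-\bar x\|_{W^{1,1}}\le E\,\Pi(\theta,x,v).\tag{4.2}$$
Since $F(t,\cdot)$ has closed graph, the $\theta$-processes form a complete metric space for the distance $\|(x,v)-(y,w)\|$.

**Lemma 4.1.** *Let $x\in W^{1,1}$ and let $j(t)\le\nu$ be a measurable index such that $\varphi(t)=f_{j(t)}(t,x(t))$ is integrable. Suppose that*
$$\max_t\Big|\int_0^t\big(\dot x-(1-\theta)\varphi-\theta c(s,x(s))\big)ds\Big|\le\eta .$$
*Then there is a $\nu$-simple $\theta$-process $(y,w)$ with*
$$y(0)=x(0),\qquad\|y-x\|_{L^\infty}\le E\eta,\qquad\|w-\varphi\|_{L^1}\le\kappa E\eta .$$

*Proof.* Solve $\dot y=(1-\theta)f_{j(t)}(t,y)+\theta c(t,y)$ with $y(0)=x(0)$. Put $w(t)=f_{j(t)}(t,y(t))$ and apply Gronwall's inequality. □

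Let $v$ be an integrable selection of $F(\cdot,x(\cdot))$, and let $\varphi(t)$ be a measurably chosen point of $F_\nu(t,x(t))$ nearest to $v(t)$. Then $\varphi\to v$ in $L^1$ as $\nu\to\infty$, by density and domination by $|v-f_0|$. Hence Lemma 4.1 shows that *every $\theta$-process is a limit of $\nu$-simple $\theta$-processes as $\nu\to\infty$.*

Finally, for $\varepsilon>0$ define
$$J_\varepsilon(x)=\max\Big\{g(x(0),x(1))-g(\bar x(0),\bar x(1))+\varepsilon,\ \ d_C(x(0),x(1)),\ \ \max_th(t,x(t))\Big\}.$$
This functional is nonnegative. It is Lipschitz for the supremum norm, with a rank $\ell\ge1$ independent of $\varepsilon$. Our aim is to find a zero of some $J_\varepsilon$ which is an $F_\nu$-trajectory near $\bar x$.

**Step 2. Corrections that do not concentrate.**

**Proposition 4.2.** *For every $A\ge1$ there is an integer $M\ge2$ with the following property. Let $\nu\ge M$ and $\varepsilon,a\in(0,M^{-2}]$. Let $(y,w)$ be a $\nu$-simple $\theta$-process with $\Pi(\theta,y,w)\le M^{-2}$ and $J_\varepsilon(y)\le a$. Then there is a $\theta$-process $(x,v)$ such that*
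$$J_\varepsilon(x)=0,\qquad\|(x,v)-(y,w)\|\le Ma,\qquad\int_0^1\big(d_{F_\nu(t,x(t))}(v(t))-M^3a\big)^+dt\le\frac aA.\tag{4.3}$$

*Proof.* Suppose that the assertion fails for every $M=i\ge2$, with data $\nu_i,\varepsilon_i,a_i,\theta_i,(y_i,w_i)$. We construct a multiplier for $\bar x$. Set
$$\pi_i(t,x,v)=A\big(d_{F_{\nu_i}(t,x)}(v)-i^3a_i\big)^+,\qquad\Phi_i(x,v)=J_{\varepsilon_i}(x)+\int_0^1\pi_i(t,x,v)\,dt .$$
The functional $\Phi_i$ is continuous and nonnegative, and $\Phi_i(y_i,w_i)\le a_i$. Ekeland's theorem gives a $\theta_i$-process $(x_i,v_i)$ which minimizes $\Phi_i+i^{-1}\|\cdot-(x_i,v_i)\|$ and satisfies
$$\Phi_i(x_i,v_i)\le a_i,\qquad\|(x_i,v_i)-(y_i,w_i)\|\le ia_i .$$
The last two requirements of (4.3) hold, so the first must fail. Thus
$$z_i:=J_{\varepsilon_i}(x_i)\in(0,a_i].$$
Moreover $\theta_i\to0$, $x_i\to\bar x$ uniformly, and $v_i\to\dot{\bar x}$ in $L^1$.

Let $T_i=\{t:d_{F_{\nu_i}(t,x_i(t))}(v_i(t))\ge i^3a_i\}$. Since $(y_i,w_i)$ is $\nu_i$-simple, the integral of this distance is at most $(1+\kappa E)ia_i$. Hence $|T_i|\le(1+\kappa E)i^{-2}$, and almost every $t$ belongs to only finitely many $T_i$.

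*The auxiliary problem.* Put $\Lambda_i=\pi_i+i^{-1}|v-v_i(t)|$ and
$$\Gamma_i(t,x)=\{((1-\theta_i)v+\theta_ic(t,x),\ \Lambda_i(t,x,v)):v\in F(t,x)\},$$
$$G_i(X,z)=\max\{g(X)-g(\bar x(0),\bar x(1))+\varepsilon_i,\ d_C(X),\ z\}.$$
The multifunction $\Gamma_i$ is measurable, closed valued, and Lipschitz of rank $(2A+2)K(t)$. Consider the problem
$$\left\{\begin{array}{l}
\text{Minimize } G_i(x(0),x(1),z(0))+i^{-1}|x(0)-x_i(0)|+s(1)\\
\text{subject to } (\dot x,\dot s)\in\Gamma_i(t,x),\quad\dot z=0,\quad h(t,x)-z\le0,\quad s(0)=0.
\end{array}\right.$$
On feasible arcs $G_i\ge J_{\varepsilon_i}(x)$, with equality at $(x_i,z_i)$. So $x_i$, the corresponding $s$, and $z\equiv z_i$ solve this problem.

Apply Proposition 1.1. Let $\lambda_i$ be the cost multiplier, $\mu_i$ the measure, and $p_i,q_i,\gamma_i$ the components associated with $x$. The costates of $s$ and $z$ are constant. Transversality at $t=1$ shows that they equal $-\lambda_i$ and $\mu_i([0,1])$, respectively. With $X_i=(x_i(0),x_i(1))$ we obtain
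$$(p_i(0),-q_i(1),\mu_i([0,1]))\in\lambda_i\big(\partial G_i(X_i,z_i)+i^{-1}B\times\{0\}\times\{0\}\big),\tag{4.4}$$
$$|\dot p_i|\le(2A+2)K(|q_i|+\lambda_i).\tag{4.5}$$
Because $z_i>0$, we also have
$$\gamma_i(t)\in\partial_x^>h(t,x_i(t))\ \ \mu_i\text{-a.e.},\qquad\operatorname{supp}\mu_i\subset\{t:h(t,x_i(t))=z_i\}.\tag{4.6}$$

If $\lambda_i=0$, then (4.4) gives $\mu_i=0$ and $p_i(1)=0$, and (4.5) gives $p_i\equiv0$. This contradicts nontriviality, so we may take $\lambda_i=1$. The max rule now provides $\alpha_i^1,\alpha_i^2,\alpha_i^3\ge0$ with sum $1$ such that
$$(p_i(0),-q_i(1))\in\alpha_i^1\partial g(X_i)+\alpha_i^2\partial d_C(X_i)+i^{-1}B,\qquad\mu_i([0,1])=\alpha_i^3 .\tag{4.7}$$
If $\alpha_i^2>0$, then $d_C(X_i)=z_i>0$. In that case each element of $\partial d_C(X_i)$ is a unit normal to $C$ at a point nearest to $X_i$ ([17], Ex. 8.53).

For $t\notin T_i$, the function $\pi_i(t,\cdot,\cdot)$ vanishes near $(x_i(t),v_i(t))$. Apply Lemma 1.2 to the map $(x,v)\mapsto(x,(1-\theta_i)v+\theta_ic,\Lambda_i)$ from $\operatorname{Gr}F(t,\cdot)$ onto $\operatorname{Gr}\Gamma_i(t,\cdot)$. It shows that $\dot p_i(t)\in\operatorname{co}Y_i(t)$ for a.e. $t\notin T_i$, where
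$$Y_i(t)=\big\{\eta:(\eta,q_i(t))\in N_{\operatorname{Gr}F(t,\cdot)}(x_i(t),v_i(t))+(2\theta_iK(t)|q_i(t)|+i^{-1})B\big\}.$$
Since $\pi_i\ge0$ and $\pi_i$ vanishes for $v\in F_{\nu_i}(t,x)$, the maximum condition gives, for a.e. $t$ and all $j\le\nu_i$,
$$(1-\theta_i)\,q_i\cdot(f_j(t,x_i)-v_i)\le i^{-1}|f_j(t,x_i)-v_i|.\tag{4.8}$$

*Passage to the limit.* By (4.5)–(4.7) and Gronwall's inequality, the $p_i$ and $q_i$ are uniformly bounded, and the $\dot p_i$ are bounded by a fixed multiple of $K$. Along a subsequence:

- $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^1$;
- $v_i\to\dot{\bar x}$ a.e., and $\alpha_i^l\to\alpha^l$ for $l=1,2,3$;
- $\mu_i\to\mu$ and $\gamma_i\mu_i\to\gamma\mu$ weakly\*, where $(\mu,\gamma)$ satisfies (1.5).

The last item follows from (4.6) and [18], Prop. 9.2.1, because $\partial_x^>h$ is bounded and convex valued with closed graph. Consequently $q_i(t)\to q(t)$ for a.e. $t$ and for $t=1$.

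Put $\lambda=\alpha^1$. Then (4.7) yields (1.4). If $\lambda=0$ and $\mu=0$, then $\alpha^2=1$ and $(p(0),-p(1))$ is a unit vector, so (1.1) holds. Since $\nu_i\to\infty$, (4.8) and density yield (1.3).

For a.e. $t$, the sets $Y_i(t)$ are uniformly bounded, and their cluster points lie in the compact set
$$Y(t)=\{\eta:(\eta,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}.$$
Since $t\notin T_i$ for large $i$, the distance from $\dot p_i(t)$ to $\operatorname{co}Y(t)$ tends to zero. Mazur's lemma gives (1.2). So $\bar x$ has a multiplier, a contradiction. □

From now on we fix
$$A=12\ell E,\qquad M\text{ as in Proposition 4.2},\qquad r=\min\{M^{-2},\rho/E\},\qquad\beta=\frac1{AM^3}.$$
By (4.2), a $\theta$-process with $\Pi\le r$ lies within $\rho$ of $\bar x$ in $W^{1,1}$. In particular, (4.1) holds along it.

**Step 3. A trajectory of almost maximal dimension.** Apply Lemma 4.1 to $\bar x$, with $\varphi(t)$ a point of $F_\nu(t,\bar x(t))$ nearest to $\dot{\bar x}(t)$ and $\eta=\|\dot{\bar x}-\varphi\|_{L^1}+5\kappa\theta$. If $\theta$, $\varepsilon$ and $1/\nu$ are small, we obtain a $\nu$-simple $\theta$-process for which $\Pi$ and $J_\varepsilon$ are as small as we wish. By Proposition 4.2, we can therefore fix $\varepsilon\in(0,M^{-2}]$ such that, with $J=J_\varepsilon$, the set
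$$\mathcal S=\{(\theta,x,v):\ (x,v)\text{ is a }\theta\text{-process},\ J(x)=0,\ \Pi(\theta,x,v)<r\}$$
is nonempty. Define
$$I(x)=\int_0^1\dim V(t,x(t))\,dt\le n,$$
and choose $(\theta_0,x^*,v^*)\in\mathcal S$ with $I(x^*)\ge\sup_{\mathcal S}I-\beta/2$.

**Lemma 4.3.** *There are $\sigma,\tau>0$ with the following property. For each $(\theta,x,v)\in\mathcal S$ with $\|x-x^*\|_{L^\infty}\le\tau$, there is a measurable set $Q\subset[0,1]$ with $|Q|\ge1-\beta$ on which every measurable selection of $V(t,x(t))\cap\sigma B$ has the form*
$$\sum_{j\ge1}\zeta_j(t)\,\omega_j(t)D_j(t,x(t)),\qquad\zeta_j\text{ measurable},\quad|\zeta_j|\le1 .$$

*Proof.* Let $d(t)=\dim V(t,x^*(t))$. Enumerate the finite sets of positive integers. For each $t$, take the first set for which the vectors $D_j(t,x^*(t))$ form a basis of $V(t,x^*(t))$. Let $R(t,x)$ be the matrix with columns $\omega_j(t)D_j(t,x)$, for $j$ in this set. Let $s(t,x)$ be its least singular value, with $s=1$ if $d(t)=0$.

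The function $s$ is measurable in $t$, Lipschitz in $x$ of rank $K(t)$, and positive at $x^*(t)$. Choose $\sigma$, and then $\tau$, so small that the complement of
$$T=\{t:\ s(t,x^*(t))\ge2\sigma,\ K(t)\tau\le\sigma\}$$
has measure at most $\beta/(2n+2)$.

Take $(\theta,x,v)$ as in the statement. For $t\in T$ we have $s(t,x(t))\ge\sigma$, and so $\dim V(t,x(t))\ge d(t)$. Let $Q$ be the subset of $T$ where equality holds. By the choice of $x^*$,
$$\beta/2\ge I(x)-I(x^*)\ge|T\setminus Q|-n(1-|T|).$$
It follows that $1-|Q|\le\beta/2+(n+1)(1-|T|)\le\beta$.

For $t\in Q$, the columns of $R(t,x(t))$ are a basis of $V(t,x(t))$. In this basis, a vector of length at most $\sigma$ has coordinates of modulus at most $1$. The coordinates of a measurable selection are measurable, and we set the remaining $\zeta_j$ equal to zero. □

**Step 4. Releasing the reserve.** Put $\Pi^*=\Pi(\theta_0,x^*,v^*)<r$ and $M_1=EM+\kappa+2M^3$. Choose $a_0\in(0,M^{-2}]$ with
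$$3M_1a_0<\min\{\tau,r-\Pi^*\},\qquad4M^3a_0\le\sigma\theta_0 .\tag{4.9}$$
Next choose $\nu\ge M$ so large that
$$2^{1-\nu}\kappa\theta_0\le a_0/A\tag{4.10}$$
and that some $\nu$-simple $\theta_0$-process $(y_0,w_0)$ lies within $a_0/(\ell E)$ of $(x^*,v^*)$. The integer $\nu$ will not change again.

Set $a_k=2^{-k}a_0$ and $\theta_k=2^{-k}\theta_0$. We construct $\nu$-simple $\theta_k$-processes $(y_k,w_k)$ such that
$$J(y_k)\le a_k,\qquad\max\big\{\|y_k-x^*\|_{L^\infty},\ \Pi(\theta_k,y_k,w_k)-\Pi^*\big\}\le a_0+M_1\sum_{l<k}a_l .\tag{4.11}$$
The last bound is less than $3M_1a_0$ for every $k$. By (4.2), the pair $(y_0,w_0)$ satisfies (4.11). Suppose that $(y_k,w_k)$ has been constructed.

*Correction.* Proposition 4.2, with $a=a_k$, gives a $\theta_k$-process $(x,v)$ satisfying (4.3). In particular,
$$\|(x,v)-(y_k,w_k)\|\le Ma_k,\qquad\|x-y_k\|_{L^\infty}\le EMa_k .\tag{4.12}$$
By (4.9) and (4.11), we have $(\theta_k,x,v)\in\mathcal S$ and $\|x-x^*\|_{L^\infty}\le\tau$. Let $Q$ be the set given by Lemma 4.3. In the rest of this step, $f_j$, $D_j$ and $c$ are evaluated at $(t,x(t))$.

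Let $i(t)\le\nu$ be the first index for which $f_{i(t)}$ is nearest to $v(t)$, and put
$$e(t)=v(t)-f_{i(t)}\in V(t,x(t)),\qquad\Omega=\{t\in Q:|e(t)|\le2M^3a_k\}.$$
Where $|e|>2M^3a_k$ we have $|e|\le2(|e|-M^3a_k)$. Hence the last inequality of (4.3) gives
$$\|e\|_{L^1}\le2M^3a_k,\qquad\int_{[0,1]\setminus\Omega}|e|\,dt\le2M^3a_k\beta+\frac{2a_k}A=\frac{4a_k}A .\tag{4.13}$$

*Absorption.* On $\Omega$, (4.9) gives $|e|/\theta_{k+1}\le\sigma$. By Lemma 4.3,
$$(1-\theta_k)e=\theta_{k+1}\sum_{j\ge1}\zeta_j\omega_jD_j\quad\text{on }\Omega,\qquad|\zeta_j|\le1 .$$
Set $\zeta_j=0$ off $\Omega$. Define
$$b_j=(1+\zeta_j)\omega_j\quad(j\ge1),\qquad b_0=1-\sum_{j=1}^\nu b_j .$$
All these numbers are nonnegative. For $0\le j\le\nu$, define $\alpha_j$ by
$$(1-\theta_{k+1})\alpha_j=(1-\theta_k)\mathbf 1_{\{j=i(t)\}}+\theta_{k+1}b_j .$$
Since $\theta_k=2\theta_{k+1}$, the $\alpha_j$ have sum $1$. Substituting into $\dot x=(1-\theta_k)(f_{i(t)}+e)+2\theta_{k+1}c$, we find
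$$\dot x=(1-\theta_{k+1})\sum_{j=0}^\nu\alpha_jf_j+\theta_{k+1}c+\chi,\tag{4.14}$$
where
$$\chi=(1-\theta_k)\,e\,\mathbf 1_{[0,1]\setminus\Omega}+\theta_{k+1}\sum_{j>\nu}b_jD_j .$$
By (4.13), (4.1) and (4.10),
$$\|\chi\|_{L^1}\le4a_k/A+2^{1-\nu}\kappa\theta_k\le5a_k/A .\tag{4.15}$$

*Chattering.* As $f_{i(t)}$ is a nearest point, $|f_0-f_{i(t)}|\le2|f_0-v|$. Also $\|f_0\|_{L^1}\le2\kappa$ and $\|v\|_{L^1}\le\kappa+r\le2\kappa$. Using (4.1) and $\theta_{k+1}/(1-\theta_{k+1})\le\theta_k$, we get
$$\int_0^1\sum_{j=0}^\nu\alpha_j|f_j-f_{i(t)}|\,dt\le\theta_k\int_0^1\big(|f_0-f_{i(t)}|+4K\big)dt\le12\kappa\theta_k .$$
Apply Lemma 1.3 with $\phi_j=f_j-f_{i(t)}$ and $\eta=a_k/A$. It gives an index $j(t)\le\nu$ with
$$\|f_{j(\cdot)}-f_{i(\cdot)}\|_{L^1}\le12\kappa\theta_k.$$
By (4.14) and (4.15), this index satisfies the hypothesis of Lemma 4.1 with $\theta=\theta_{k+1}$ and $\eta=6a_k/A$. Let $(y_{k+1},w_{k+1})$ be the resulting $\nu$-simple $\theta_{k+1}$-process.

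Since $A=12\ell E$ and $J(x)=0$,
$$\|y_{k+1}-x\|_{L^\infty}\le a_{k+1}/\ell,\qquad J(y_{k+1})\le a_{k+1}.$$
Moreover $y_{k+1}(0)=x(0)$ and, by (4.13),
$$\|w_{k+1}-v\|_{L^1}\le\kappa a_k+12\kappa\theta_k+2M^3a_k .$$
Combining these estimates with (4.12) gives
$$\|y_{k+1}-y_k\|_{L^\infty}\le M_1a_k,\qquad\|(y_{k+1},w_{k+1})-(y_k,w_k)\|\le12\kappa\theta_k+M_1a_k .\tag{4.16}$$
In passing from $\theta_k$ to $\theta_{k+1}$, the term $24\kappa\theta$ in $\Pi$ decreases by $12\kappa\theta_k$. So $\Pi$ increases by at most $M_1a_k$, and (4.11) holds for $k+1$.

**Step 5. Conclusion.** By (4.16), $y_k(0)$ converges and $w_k$ converges in $L^1$. Since $\theta_k\to0$ and $|c(t,y_k(t))|\le4K(t)$, the arcs $y_k$ converge in $W^{1,1}$ to an arc $x$ with $\dot x=\lim w_k$. By (4.11) and (4.2),
$$J(x)=0,\qquad\|x-\bar x\|_{W^{1,1}}\le\rho .$$
All the processes $(y_k,w_k)$ are $\nu$-simple for the same $\nu$, and $F_\nu(t,\cdot)$ has closed graph. Hence $\dot x(t)\in F_\nu(t,x(t))$ a.e.

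Let $j(t)$ be the least index with $\dot x(t)=f_{j(t)}(t,x(t))$, and put $u(t)=u_{j(t)}(t)$. Then $(x,u)$ is a process with $u(t)\in\{u_0(t),\dots,u_\nu(t)\}$. The equality $J(x)=0$ says that it is admissible and that its cost is at most $g(\bar x(0),\bar x(1))-\varepsilon$. □

The switching sets produced by this construction are only measurable, and we do not claim that finitely many switches suffice. Bressan's example [2] indicates why uniform approximation of trajectories alone should not be expected to preserve a general closed endpoint constraint.
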